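# Lower bounds and exact criteria for Gaussian approximation of the empirical process on classes closed under intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Settati showed that a bounded class with random entropy of order $n^\alpha$ at scale $n^{\alpha-1}$, $0<\alpha<1/2$, admits a Gaussian approximation at a logarithmic rate. For every law and every pointwise measurable class of sets closed under intersection, we determine whether a polynomial rate is possible: it is if and only if Settati's condition holds for some $\alpha$ and the Kolmogorov widths decay polynomially. The key is a lower bound for all uniformly bounded classes. On pairwise products, the error of any coupling is, with probability at least $1-e^{-n}$, at least a constant times the squared width of order $2000n$. If the class of sets is also closed under union, Settati's condition is equivalent to the rate $n^{\alpha-1/2}$, with no logarithmic factor. Examples show that the square is optimal and that neither closure assumption can be dropped.

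*MSC:* primary 60F17; secondary 60F15; 62G30

*Keywords:* Empirical processes; Strong approximation; Random entropy; Kolmogorov widths; Lower bounds

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with law $P$ on a measurable space $(\mathcal X,\mathcal A)$. Write $P_n$ for the empirical measure and
$$\alpha_n(f)=\sqrt n\,(P_nf-Pf),\qquad f\in\mathcal F,$$
for the empirical process indexed by a class $\mathcal F\subset L_2(P)$. The $P$-Brownian bridge $B$ is the centered Gaussian process with covariance $P(fg)-Pf\,Pg$. A *coupling* is a joint construction of $X_1,\dots,X_n$ and a version $B_n$ of $B$. We say that $\mathcal F$ *admits the rate* $v_n$ if for each $\lambda>0$ there is $\sigma>0$ such that, for every $n\ge2$, some coupling satisfies
$$\mathbb P\big(\|\alpha_n-B_n\|_{\mathcal F}\ge\sigma v_n\big)\le n^{-\lambda}.\tag{1}$$
Here $\|\cdot\|_{\mathcal F}$ is the supremum norm. We say that $\mathcal F$ *weakly admits* $v_n$ if, for some $\sigma$ and all large $n$, this probability can be made at most $1/2$. A rate $n^{-\theta}$, $\theta>0$, is called *polynomial*.

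For intervals, Komlós, Major and Tusnády [14] obtained $v_n=n^{-1/2}\log n$. Polynomial rates for other classes are due to Massart [15], Rio [17] and Koltchinskii [13], among others; see [6,7] for recent bounds. They require structure such as smoothness, polynomial covering numbers or a good Haar expansion. For classes with polynomial entropy and no further structure, Dudley and Philipp [10] and Berthet and Mason [2] obtained logarithmic rates under bracketing conditions. Settati [18] replaced bracketing by the random entropy condition (F.3) below, which has a parameter $\alpha\in(0,1/2)$, and proved (1) with
$$v_n=(\log n)^{-\gamma},\qquad\gamma=\frac{1-2\alpha}{2\alpha}.\tag{2}$$
His motivation was the theorem of Giné and Zinn [11], by which a random entropy condition is necessary and sufficient for a pregaussian class of sets to be Donsker. This suggests asking what must be added to random entropy, in place of Koltchinskii's Haar condition, to characterize polynomial rates.

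An answer requires lower bounds for a given class under a given law. Those we know concern particular classes. Beck [1] treated balls and orthants under the uniform law. Huang, Lin, Wang and Pang [12] used the positivity of $P_n$ to treat smoothness balls under density bounds. There are also specially constructed examples of slow convergence in Banach spaces [16].

Theorem 3.1 gives a lower bound for every bounded class and every law, in terms of Kolmogorov widths. It rests on the fact that the matrix $(P_n(fg))_{f,g}$ has rank at most $n$. Theorem 3.2 gives an upper bound in the same terms. For classes of sets we reach the following conclusions.

- If the class is closed under intersection, a polynomial rate holds exactly when (F.3) holds and the widths decay polynomially (Theorem 3.3). Under (F.3) alone, (2) cannot be improved (Theorem 3.5).
- If it is closed under intersection and union, (2) improves to $n^{\alpha-1/2}$, and this rate is equivalent to (F.3) (Theorem 3.4).

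Section 2 collects assumptions and tools. The results are stated in Section 3, and Sections 4 and 5 contain the proofs.

## 2. Preliminaries

### 2.1. Empirical entropy, widths and antichains

Let $\|\cdot\|_2$ be the norm of $L_2(P)$. Let $H(\mathcal F,\delta)$ and $H_{n,1}(\mathcal F,\delta)$ be the logarithms of the least size of a $\delta$-net of $\mathcal F$ in $L_2(P)$ and $L_1(P_n)$ respectively. Put
$$\Phi_n=\min\{t\in\mathbb N,\ t\ge1:\ H_{n,1}(\mathcal F,t/n)\le t\}.$$
The Kolmogorov widths are
$$d_k(\mathcal F)=\inf_{\dim V\le k}\ \sup_{f\in\mathcal F}\ \inf_{g\in V}\|f-g\|_2,$$
where $V$ runs over linear subspaces of $L_2(P)$. We write
$$\mathcal F\cdot\mathcal F=\{fg:f,g\in\mathcal F\},\qquad\mathcal F(\delta)=\{f-g:f,g\in\mathcal F,\ \|f-g\|_2\le\delta\}.$$

Sets are identified with their indicators. Thus $\mathcal C\cdot\mathcal C\supset\mathcal C$, with equality when $\mathcal C$ is closed under intersection. A *lattice* is a class closed under intersection and union, such as the lower layers of $\mathbb R^d$ or the subgraphs of 1-Lipschitz functions on a metric space.

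Write $x\preceq y$ if every member of $\mathcal C$ containing $x$ contains $y$. Let $w_n$ be the largest number of pairwise incomparable points among $X_1,\dots,X_n$.

### 2.2. Basic assumptions

Throughout, $\alpha\in(0,1/2)$.

**(F.1)** $|f|\le1$ for all $f\in\mathcal F$.

**(F.2)** There is a countable subclass such that each $f\in\mathcal F$ is a pointwise limit of a sequence in it.

**(F.3)** For each $\lambda>0$ there is $\sigma>0$ with $\mathbb P(\Phi_n>\sigma n^\alpha)\le n^{-\lambda}$ for all $n$.

The last condition restates (F.3) of [18] with $\varphi_n=n^\alpha$ and $\beta_n=n$. Since $\Phi_n\le2n$ under (F.1), it implies

**(F.3′)** $E\Phi_n=O(n^\alpha)$.

Under (F.2) we replace the class by its countable subclass, enlarged to be closed under the same set operations. This preserves the widths and $\preceq$, and changes $\Phi_n$ by at most a constant factor. It preserves $\|\alpha_n-B_n\|_{\mathcal F}$ when $B_n$ has continuous paths, which Lemma 2.1 allows under (F.3′).

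We put
$$s=\frac{\alpha}{1-\alpha},\qquad\kappa=1-s,\qquad\delta_n=n^{(\alpha-1)/2}.$$
The letter $K$ denotes varying constants that do not depend on $n$. An inequality holds *w.h.p.* if, for each $\lambda$, it holds with probability at least $1-n^{-\lambda}$ for a suitable $K$. In proving (1) we may take $n$ large.

### 2.3. Classical inequalities

Let $\mathcal G$ be a countable class with $|g|\le u$ and $\|g\|_2\le\delta$. The inequalities of Bernstein and Talagrand give
$$E\|\alpha_n\|_{\mathcal G}\le K\big(\delta\sqrt L+uL/\sqrt n\big)\quad\text{if }\operatorname{card}\mathcal G\le e^L,\ L\ge1,\tag{3}$$
$$\|\alpha_n\|_{\mathcal G}\le K\big(E\|\alpha_n\|_{\mathcal G}+\delta\sqrt{\log n}+u\log n/\sqrt n\big)\quad\text{w.h.p.}\tag{4}$$
Both hold for $B$ without the terms in $u$. We also use symmetrization, contraction, Gaussian concentration, and the bounds of Dudley and Sudakov; see [3,19].

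**Coupling inequality** (Zaitsev [20], as stated in [2]). *A sum $Y$ of independent centered vectors in $\mathbb R^N$, each of Euclidean norm at most $u$, can be coupled, for each $x>0$, with a centered Gaussian vector $Z$ of the same covariance so that*
$$\mathbb P(|Y-Z|>x)\le KN^2\exp\big(-x/(KN^2u)\big),\tag{5}$$
*where $K$ is universal.*

**Tusnády's lemma** [4]. *Let $Q_N$ be the nondecreasing map sending the standard normal law to the law of a sum of $N$ independent symmetric signs. Then*
$$|Q_N(x)-\sqrt N\,x|\le2+x^2/4.\tag{6}$$

A joint law for finitely many coordinates of $\alpha_n$ and $B$ always extends to a coupling. One draws the sample, then the Gaussian coordinates from their conditional law, then the rest of the bridge.

### 2.4. Consequences of the random entropy condition

The next lemma is essentially contained in [11,13,18]. We include a proof because we assume only (F.3′). The $\varepsilon_i$ are independent symmetric signs.

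**Lemma 2.1.** *Under (F.1), (F.2) and (F.3′):*

(a) *$H(\mathcal F,\delta)\le K\delta^{-2s}$. In particular there is a $\delta_n$-net $\mathcal F_n$ with $\log\operatorname{card}\mathcal F_n\le Kn^\alpha$.*

(b) *$E\sup_{g\in\mathcal F(\delta_n)}\big|\sum_{i\le n}\varepsilon_ig(X_i)\big|\le Kn^\alpha$.*

(c) *$\|\alpha_n\|_{\mathcal F(\delta_n)}+\|B\|_{\mathcal F(\delta_n)}\le Kn^{\alpha-1/2}$, in expectation and w.h.p.*

**Proof.** (a) Take $N\ge3$ functions at mutual $L_2(P)$ distances greater than $\delta$. Their $L_1(P)$ distances exceed $\delta^2/2$. Let $m=\lceil64\delta^{-2}\log N\rceil$. By Chernoff's bound, with probability at least $1/2$ all their $L_1(P_m)$ distances exceed $\delta^2/4$, and this forces $\Phi_m\ge\log N$. Hence $\log N\le2E\Phi_m\le K(\delta^{-2}\log N)^\alpha$.

(b) Call the expectation $Z$, and let $S=\sup_g\sum_ig(X_i)^2$. The class $\mathcal F(\delta_n)$ has a $(4\Phi_n/n)$-net in $L_1(P_n)$ of size at most $e^{2\Phi_n}$. Therefore $Z\le4E\Phi_n+E\sqrt{6\Phi_nS}$. Symmetrization and contraction give $ES\le n^\alpha+16Z$. Thus $Z\le Kn^\alpha+K\sqrt{n^\alpha(n^\alpha+Z)}$, which gives (b).

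(c) Use symmetrization and (b) for $\alpha_n$. For $B$, use (a) and Dudley's bound, noting that $\delta_n^\kappa=n^{\alpha-1/2}$. Then apply (4). □

## 3. Main results

We begin with the lower bound. It needs no entropy condition and no assumption on $P$.

**Theorem 3.1.** *If $\mathcal F$ is a uniformly bounded class of measurable functions, then for every $n\ge1$ and every coupling,*
$$\|\alpha_n-B_n\|_{\mathcal F\cdot\mathcal F}\ge\frac1{80}\,d_{2000n}(\mathcal F)^2$$
*on an event of probability at least $1-e^{-n}$.*

Under Settati's assumptions the widths also give an upper bound.

**Theorem 3.2.** *Under (F.1), (F.2) and (F.3), $\mathcal F$ admits the rate*
$$v_n=\Big(d_k(\mathcal F)+\frac1k\Big)^{\kappa},\qquad k=\lfloor n^{(1-2\alpha)/10}\rfloor,\qquad\kappa=\frac{1-2\alpha}{1-\alpha}.$$

Taking the span of a net in Lemma 2.1(a) gives
$$d_k(\mathcal F)\le K(\log k)^{-1/(2s)},\qquad k\ge2.\tag{7}$$
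Since $\kappa/(2s)=\gamma$, Theorem 3.2 contains (2).

**Theorem 3.3.** *For a class of sets $\mathcal C$ satisfying (F.2), the following are equivalent.*

(i) *$\mathcal C\cdot\mathcal C$ admits a polynomial rate.*

(ii) *$\mathcal C\cdot\mathcal C$ weakly admits a polynomial rate.*

(iii) *$\mathcal C$ satisfies (F.3) for some $\alpha\in(0,1/2)$, and $d_k(\mathcal C)=O(k^{-\omega})$ for some $\omega>0$.*

*If (ii) holds with the rate $n^{-\theta}$, $0<\theta<1/2$, then (iii) holds with $\alpha=1/2-\theta$ and $\omega=\theta/2$.*

When $\mathcal C$ is closed under intersection, this is a criterion for $\mathcal C$ itself. It does not identify the best exponent. For lattices the exponent can be identified, and the widths drop out.

**Theorem 3.4.** *Let $\mathcal C$ be a lattice satisfying (F.2), and fix $\alpha\in(0,1/2)$. The following are equivalent.*

(i) *$\mathcal C$ admits the rate $n^{\alpha-1/2}$.*

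(ii) *$\mathcal C$ weakly admits the rate $n^{\alpha-1/2}$.*

(iii) *$\mathcal C$ satisfies (F.3) with this $\alpha$.*

(iv) *$Ew_n=O(n^\alpha)$.*

Our last result gives examples with exactly known logarithmic rates.

**Theorem 3.5.** *Let $\alpha\in(0,1/2)$, $a=(1-\alpha)/\alpha$ and $\beta\ge0$. There are a law $P$ and countable classes of sets $\mathcal C^*\subset\mathcal C$, with $\mathcal C$ closed under intersection and satisfying (F.3), such that:*

(i) *$d_k(\mathcal C^*)^2\asymp d_k(\mathcal C)^2\asymp(\log k)^{-a-\beta}$.*

(ii) *For some $c>0$, all large $n$ and every coupling,*
$$\mathbb P\big(\|\alpha_n-B_n\|_{\mathcal C^*\cdot\mathcal C^*}\ge c(\log n)^{-\gamma-\beta}\big)\ge1-e^{-n}.$$

(iii) *$\mathcal C$ admits the rate $(\log n)^{-\gamma-\beta}$, and $\mathcal C^*$ admits a polynomial rate.*

The optimal rate for $\mathcal C$ is thus $d_n(\mathcal C)^\tau$ with $\tau=(a-1+2\beta)/(a+\beta)$. As $\beta$ varies, $\tau$ fills the interval $[\kappa,2)$. So neither the power $2$ in Theorem 3.1 nor the power $\kappa$ in Theorem 3.2 can be improved.

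The case $\beta=0$ shows that (2) is optimal for classes closed under intersection, so Theorem 3.4 needs unions. The class $\mathcal C^*$ shows that $\mathcal C\cdot\mathcal C$ cannot be replaced by $\mathcal C$ in Theorem 3.3.

## 4. Proof of a more general result

### 4.1. Sample covariance matrices

Theorem 3.1 follows from a statement about an arbitrary isotropic vector. We apply $P$, $\alpha_n$ and $B_n$ to matrices entrywise, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Proposition 4.1.** *Let $e=(e_1,\dots,e_k)^T$ be an orthonormal system in $L_2(P)$ with entries in $L_4(P)$, and let $k\ge1000n$. For every coupling,*
$$\mathbb P\big(\|(\alpha_n-B_n)(ee^T)\|_{\rm HS}\le k/10\big)\le2\exp(-k/450).$$

For Gaussian vectors, the comparison of Wishart and Gaussian matrices in total variation is well understood [5]. Here nothing is assumed about the dependence of the $e_i$ or the size of their fourth moments. We extract a well-behaved independent summand from the Gaussian matrix, and show that no translate of it is close to low rank.

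### 4.2. Proof of Proposition 4.1

**First step.** Let $\zeta$ be an independent standard normal variable. Then $W(g)=B_n(g)+\zeta Pg$ has covariance $P(fg)$. Put $\chi=\min(1,\sqrt k/|e|)$. The matrix $W(ee^T)$ has the law of $G+G'$, where $G$ and $G'$ are independent and distributed as $W(\chi ee^T)$ and $W(\sqrt{1-\chi^2}\,ee^T)$.

We have $P|e|^2=k$ and $x\min(x,k)\ge kx-k^2/4$. Hence
$$E\|G\|_{\rm HS}^2=P\big(|e|^2\min(|e|^2,k)\big)\ge\tfrac34k^2,\qquad EG^2=P(\chi^2|e|^2ee^T)\le k\,\mathrm{Id}.\tag{8}$$

Let $(g_l)$ be an orthonormal basis of the span of the functions $\chi e_ie_j$. Then $G=\sum_lz_lA_l$, with independent standard normal $z_l$ and symmetric matrices $A_l=P(g_l\chi ee^T)$. Bessel's inequality gives, for every $g\in L_2(P)$,
$$\|P(g\chi ee^T)\|_{\rm HS}^2\le\sum_iP(g^2\chi^2e_i^2)\le k\|g\|_2^2.$$
So the map $(z_l)\mapsto G$ is $\sqrt k$-Lipschitz. The Gaussian Poincaré inequality and (8) yield
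$$E\|G\|_{\rm HS}\ge(3k^2/4-k)^{1/2}\ge0.8k.$$
Also $\operatorname{tr}\big((A_lA_m)^2\big)\le\operatorname{tr}(A_l^2A_m^2)$ by Cauchy–Schwarz. Wick's formula therefore gives
$$E\operatorname{tr}G^4=\sum_{l,m}\Big(2\operatorname{tr}(A_l^2A_m^2)+\operatorname{tr}\big((A_lA_m)^2\big)\Big)\le3\operatorname{tr}\big((EG^2)^2\big)\le3k^3.$$

**Second step.** Let $\rho_r$ denote the Hilbert–Schmidt distance to the matrices of rank at most $r$. The sum of the $2n$ largest squared eigenvalues of $G$ is at most $(2n\operatorname{tr}G^4)^{1/2}$. By the Eckart–Young theorem,
$$E\rho_{2n}(G)\ge0.8k-(6nk^3)^{1/4}\ge k/2.$$
Gaussian concentration then gives $\mathbb P(\rho_{2n}(G)\le k/4)\le\exp(-k/32)$.

Fix a matrix $A$, and let $\tilde G$ be an independent copy of $G$. If $\rho_n(G+A)$ and $\rho_n(\tilde G+A)$ are both at most $k/6$, then
$$\rho_{2n}\big((G-\tilde G)/\sqrt2\big)\le k/(3\sqrt2)<k/4.$$
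Since $(G-\tilde G)/\sqrt2$ has the law of $G$, we get $\mathbb P(\rho_n(G+A)\le k/6)\le\exp(-k/64)$. Conditioning on $G'$ yields
$$\mathbb P\big(\rho_n(W(ee^T)+\sqrt n\,\mathrm{Id})\le k/6\big)\le\exp(-k/64).\tag{9}$$

**Third step.** The matrix $P_n(ee^T)$ has rank at most $n$, and
$$W(ee^T)+\sqrt n\,\mathrm{Id}-\sqrt nP_n(ee^T)=(B_n-\alpha_n)(ee^T)+\zeta\,\mathrm{Id}.$$
Moreover $\mathbb P(\|\zeta\,\mathrm{Id}\|_{\rm HS}>k/15)\le\exp(-k/450)$. As $1/10+1/15=1/6$, the result follows from (9). □

## 5. Other proofs

### 5.1. Proof of Theorem 3.1

Let $k=1000n$, and suppose $d=d_{2k}(\mathcal F)>0$. The supremum of the Gram determinants of $2k$ members of $\mathcal F$ is then positive and finite. Choose $f=(f_1,\dots,f_{2k})^T$ whose Gram matrix $\Gamma$ attains at least half of it.

Let $V_i$ be the span of the $f_j$, $j\ne i$. As a function of $f_i$, the determinant is proportional to $\operatorname{dist}(f_i,V_i)^2$. Hence
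$$1/(\Gamma^{-1})_{ii}=\operatorname{dist}(f_i,V_i)^2\ge d^2/2,$$
and $\operatorname{tr}\Gamma^{-1}\le4k/d^2$. At least $k$ eigenvalues of $\Gamma$ are therefore at least $d^2/4$.

Their eigenvectors, rescaled, form the rows of a $k\times2k$ matrix $A$ with $A\Gamma A^T=\mathrm{Id}$ and $\|A\|_{\rm op}^2\le4/d^2$. The system $e=Af$ is orthonormal, and
$$\|(\alpha_n-B_n)(ee^T)\|_{\rm HS}\le\frac4{d^2}\cdot2k\max_{i,j}|(\alpha_n-B_n)(f_if_j)|.$$
Apply Proposition 4.1, noting that $2\exp(-k/450)\le\exp(-n)$. □

### 5.2. Proof of Theorem 3.2

We follow [2,18], but apply (5) on a subspace instead of a net. By Lemma 2.1(c) it suffices to consider $f\in\mathcal F_n$.

Choose a space of dimension at most $k$ that is within $d_k+1/k$ of every $f$. Let $e$ be an orthonormal basis of it and $\Pi$ the orthogonal projection. The set $A=\{|e|^2\le k^3\}$ has $P(A^c)\le k^{-2}$. The operator $T_kf=1_A\Pi f$ is a contraction of $L_2(P)$, and for $f\in\mathcal F$,
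$$|T_kf|\le k^{3/2},\qquad\|f-T_kf\|_2\le\delta:=d_k+2/k.\tag{10}$$
Applying (5) to $\alpha_n(1_Ae)$ gives a coupling with
$$\sup_f|(\alpha_n-B_n)(T_kf)|\le Kk^{7/2}n^{-1/2}\log n\quad\text{w.h.p.}$$

The class $\mathcal G=\{f-T_kf:f\in\mathcal F_n\}$ is bounded by $2k^{3/2}$ and has at most $\exp(Kn^\alpha)$ members. It also satisfies $H(\mathcal G,\eta)\le K\eta^{-2s}$. Chain from $0$ through nets of radii $2^{-j}\delta$, $1\le j\le\log_2n$, and then to $\mathcal G$ itself. Using (3) at each step,
$$E\|\alpha_n\|_{\mathcal G}+E\|B_n\|_{\mathcal G}\le K\big(\delta^\kappa+k^{3/2}n^{\alpha-1/2}\log n\big).$$
By (7), $\delta\sqrt{\log n}\le K\delta^\kappa$. So (4) gives the same bound w.h.p. Finally, $k^{7/2}n^{\alpha-1/2}\log n\le K/k$ by the choice of $k$. □

### 5.3. Proof of Theorem 3.3

Clearly (i) implies (ii).

**Proof that (iii) implies (i).** Condition (F.3) passes to $\mathcal C\cdot\mathcal C$ by taking products of nets. We may assume $\omega\le1$. By (10), for $f,g\in\mathcal C$,
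$$\|fg-(T_kf)(T_lg)\|_2\le Kk^{-\omega}+Kk^{3/2}l^{-\omega}.$$
These approximants lie in a space of dimension at most $kl$. Taking $l$ to be a large power of $k$ shows that the widths of $\mathcal C\cdot\mathcal C$ decay polynomially. Apply Theorem 3.2.

**Proof that (ii) implies (iii).** We may take the rate to be $n^{-\theta}=n^{\alpha-1/2}$ with $\alpha\in(0,1/2)$. Theorem 3.1 gives $d_k=O(k^{-\theta/2})$. To obtain (F.3) we use the positivity of $P_n$, as in [12]. Take $n$ large and let
$$\mathcal D_n=\{C\setminus C':\ C,C'\in\mathcal C,\ P(C\setminus C')\le n^{\alpha-1}\}.$$
On $\mathcal D_n$ we have $\alpha_n\ge-n^{\alpha-1/2}$. Also $1_{C\setminus C'}=1_C-1_{C\cap C'}$. So, with probability at least $1/2$,
$$\|\alpha_n-B_n\|_{\mathcal D_n}\le Kn^{\alpha-1/2},\qquad\text{and hence}\qquad\sup_{\mathcal D_n}(-B_n)\le Kn^{\alpha-1/2}.\tag{11}$$
The standard deviations on $\mathcal D_n$ are at most $\delta_n\le n^{\alpha-1/2}$, and $\emptyset\in\mathcal D_n$. Gaussian concentration and symmetry give
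$$E\|B\|_{\mathcal C(\delta_n)}\le2E\|B\|_{\mathcal D_n}\le Kn^{\alpha-1/2}.\tag{12}$$

Apply Sudakov's inequality to $W=B+\zeta P$. By (12), each ball of radius $\delta_n$ in $\mathcal C$ is covered by $\exp(Kn^\alpha)$ balls of radius $\delta_{2n}$. The same inequality shows that $\mathcal C$ is totally bounded, because $B$ is bounded on $\mathcal C$ with probability at least $1/2$. Iterating along powers of two, we obtain $H(\mathcal C,\delta_n)\le Kn^\alpha$.

Let $Z=\sup_{D\in\mathcal D_n}nP_n(D)$. By (11), (12) and Markov's inequality, $Z\le Kn^\alpha$ with probability at least $1/4$. The variable $Z$ is self-bounding, so [3, Corollary 3.7 and Theorem 6.12]
$$\operatorname{Var}Z\le EZ,\qquad\mathbb P(Z\ge EZ+x)\le\exp\big(-x^2/(2EZ+2x/3)\big).$$
The first inequality gives $EZ\le Kn^\alpha$, and the second gives $Z\le Kn^\alpha$ w.h.p. A $\delta_n$-net in $L_2(P)$ is a $(2Z/n)$-net in $L_1(P_n)$, so (F.3) follows. □

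### 5.4. Proof of Theorem 3.4

Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 3.3.

**Proof that (iii) implies (iv).** Take $w=w_n\ge2$ pairwise incomparable sample points. Closure under intersection gives, for each of them, a set containing it and none of the others. Closure under union then picks out every nonempty subset of these points.

By the Gilbert–Varshamov bound, at least $e^{(w-1)/8}$ of these subsets are at mutual Hamming distances greater than $(w-1)/4$. Hence $w_n\le8\Phi_n+1$.

**Proof that (iv) implies (i).** By Dilworth's theorem [9], the indices $1,\dots,n$ split into $w_n$ chains for the order induced by $\preceq$, with ties broken by index. Choose the chains by a fixed rule. Along each chain, $1_C(X_i)$ is nondecreasing for every $C\in\mathcal C$. Now mark each index independently with probability $1/2$.

*First step: (F.3′) holds.* Let $\Delta_n$ be the number of traces $\{i:X_i\in C\}$, and let $\Delta'$ be the number of their restrictions to the marked indices. For a trace $T$, let $\mu(T)$ count the traces with the same restriction as $T$.

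On each chain a trace is determined by a cut. Keeping the restriction fixed, the cut can move only across the adjacent runs of unmarked indices. This leaves at most $3$ positions on average, independently for different chains. Thus $E[\mu(T)\mid X_1,\dots,X_n]\le3^{w_n}$. By Cauchy–Schwarz,
$$\Delta'=\sum_T1/\mu(T)\ge\Delta_n^2\Big/\sum_T\mu(T).$$
Put $L_n=E\log\Delta_n$ and $L_0=0$. Jensen's inequality gives
$$L_n\le EL_\nu+(\log3)Ew_n,$$
where $\nu$ is binomial with parameters $n$ and $1/2$. So $\Lambda_N=\max_{1\le n\le N}L_n/n^\alpha$ satisfies $\Lambda_N\le2^{-\alpha}\Lambda_N+K$, and is bounded. Since $\Phi_n\le1+\log\Delta_n$, (F.3′) holds and Lemma 2.1 applies. Write $\mathcal C_m$ for its nets.

*Second step: an ordering of the sample space.* For each $n$ we construct a pair $(X,U)$, with $X$ of law $P$ and $U$ uniform on $[0,1]$, with the following property. For every $C\in\mathcal C$ there is a union $\hat C$ of at most $Kn^\alpha$ intervals such that
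$$\mathbb P\big(1_C(X)\ne1_{\hat C}(U)\big)\le Kn^{\alpha-1}.\tag{13}$$
This is an analogue for measures of the spanning paths with few crossings of Chazelle and Welzl [8]. It suffices to treat $C\in\mathcal C_n$.

Concatenate the chains into one list. For an unmarked index $i$, let $i^-$ be the last marked index before it in the list, or $0$ if there is none. Each $C$ divides the list into at most $2w_n$ segments on which $1_C$ is constant. Let $b(C)$ count the unmarked indices that have no marked predecessor in their own segment. Every other unmarked index satisfies $1_C(X_i)=1_C(X_{i^-})$.

Given the sample, $b(C)$ is dominated by a sum of $2w_n$ independent geometric variables of mean $1$. The conditional expectation of $(3/2)^{b(C)}$ is therefore at most $4^{w_n}$, and
$$E\max_{C\in\mathcal C_n}b(C)\le K(Ew_n+\log\operatorname{card}\mathcal C_n)\le Kn^\alpha.$$
By Markov's inequality we can fix the marks and the marked points so that at least $n/2$ indices are unmarked and the conditional expectation of $w_n+\max_Cb(C)$ is at most $Kn^\alpha$.

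The unmarked points remain independent with law $P$. Choose an unmarked index $i$ uniformly and put $X=X_i$. For each $C\in\mathcal C_n$, outside an event of probability $Kn^{\alpha-1}$ we have $i^-\ne0$ and $1_C(X)=1_C(X_{i^-})$.

The fixed marked points have no antichain larger than $Kn^\alpha$. Fix a partition of them into at most $Kn^\alpha$ chains, and list them chain by chain after the index $0$. In this order, assign to each index $j$ an interval of length $\mathbb P(i^-=j)$, so that the intervals partition $[0,1]$. Draw $U$ uniformly from the interval of $i^-$. Let $\hat C$ be the union of the intervals of the marked points in $C$. Each chain contributes at most one interval to $\hat C$, and (13) follows.

*Third step: the Haar expansion.* We now sample the pair $(X,U)$. Choose $J$ with $n/2<2^J\le n$, and let $\mathcal I_j$ be the dyadic intervals of length $2^{-j}$. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Let $E_J$ be conditional expectation given the interval of $\mathcal I_J$ containing $U$. Then
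$$E_Jf=Pf+\sum_{j<J}\sum_{I\in\mathcal I_j}c_I(f)h_I,\qquad c_I(f)=E[h_I(U)f(X)\mid U\in I].$$
At each level, $1_{\hat C}$ is nonconstant on at most $Kn^\alpha$ intervals. So (13) gives, for $f\in\mathcal C$ and $j<J$,
$$|c_I(f)|\le1,\qquad\sum_{I\in\mathcal I_j}|c_I(f)|\le Kn^\alpha,\qquad\|f-E_Jf\|_2^2\le Kn^{\alpha-1}.\tag{14}$$

We claim that
$$\sup_{f\in\mathcal C}\big(|\alpha_n(f-E_Jf)|+|B_n(f-E_Jf)|\big)\le Kn^{\alpha-1/2}\quad\text{w.h.p.}\tag{15}$$
By (4) it suffices to bound the expectation. On $\mathcal C_n$, use (3) and (14). For $g\in\mathcal C(\delta_n)$, the variable $\alpha_n(E_Jg)$ is the conditional expectation of $\alpha_n(g)$ given the intervals of $\mathcal I_J$ containing the $U_i$. Likewise $B_n(E_Jg)$ is that of $B_n(g)$ given $(B_n(I))_{I\in\mathcal I_J}$. Jensen's inequality and Lemma 2.1(c) finish the proof of (15).

*Fourth step: the coupling.* We use the dyadic scheme of [14]. The variables $z_I=B_n(h_I)/\sqrt{|I|}$ are independent and standard normal. Starting from $N_{[0,1]}=n$, split the count $N_I$ between the halves of $I$ so that the difference is $Q_{N_I}(z_I)$. The counts at level $j$ are multinomial and independent of $(z_I)_{I\in\mathcal I_j}$. We have
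$$\sqrt n(\alpha_n-B_n)(E_Jf)=\sum_{j<J}\sum_{I\in\mathcal I_j}c_I(f)\xi_I,\qquad\xi_I=Q_{N_I}(z_I)-\sqrt{n|I|}\,z_I.\tag{16}$$
By (6), level $0$ contributes at most $K\log n$ w.h.p.

Fix $1\le j<J$ and put $m=2^j$. Let $\mathcal I$ consist of the intervals of $\mathcal I_j$ in one half of $[0,1]$, and let
$$Z=\sup_{f\in\mathcal C}\Big|\sum_{I\in\mathcal I}c_I(f)\xi_I\Big|.$$
With respect to independent Poisson variables of mean $n/m$, the counts $(N_I)_{I\in\mathcal I}$ have density at most
$$\max_x\mathbb P(\mathrm{Poisson}(n/2)=x)\big/\mathbb P(\mathrm{Poisson}(n)=n)\le K.$$
To bound $Z$ w.h.p., we may therefore take the counts to be independent Poisson variables. The $\xi_I$ are then i.i.d. and symmetric. Chernoff's bound gives $\mathbb P(|\sqrt{N_I}-\sqrt{n/m}|>y)\le2e^{-y^2}$. With (6), this yields $\mathbb P(|\xi_I|>t)\le Ke^{-t/K}$.

By Bernstein's inequality and (14), the net $\mathcal C_m$ contributes at most $K\big((nm)^{\alpha/2}+m^\alpha\big)$ to $EZ$.

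For the increments $g\in\mathcal C(\delta_m)$, take an independent sample $(X_i',U_i')_{i\le m}$ of $(X,U)$. Each $I$ is occupied with the same probability $p\ge1/2$. Let $Y_I(g)$ be $h_I(U_i')g(X_i')$ for the first $i$ with $U_i'\in I$, and $0$ if there is none. Then $EY_I(g)=p\,c_I(g)$. Let $\xi_i'$ be independent copies of $\xi_I$. Jensen's inequality and symmetry give
$$E\sup_g\Big|\sum_Ic_I(g)\xi_I\Big|\le2E\sup_g\Big|\sum_IY_I(g)\xi_I\Big|\le2E\sup_g\Big|\sum_{i\le m}\xi_i'g(X_i')\Big|.$$
As in the multiplier inequality [19, Section 2.9], write $\xi_i'=\varepsilon_i\int_0^\infty1\{|\xi_i'|>t\}\,dt$. Let $l(t)$ be the number of $i$ with $|\xi_i'|>t$. Since $\mathcal C(\delta_m)\subset\mathcal C(\delta_l)$ for $1\le l\le m$, Lemma 2.1(b) bounds the last expectation by
$$K\int_0^\infty E\,l(t)^\alpha\,dt\le Km^\alpha\int_0^\infty\mathbb P(|\xi_I|>t)^\alpha\,dt\le Km^\alpha.$$
Thus $EZ\le K(nm)^{\alpha/2}$.

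Replace $\xi_I$ by $\xi_I1\{|\xi_I|\le K\log n\}$. This changes nothing w.h.p., and by symmetry it does not increase $EZ$. By (14), $Z$ is now a convex $Kn^{\alpha/2}$-Lipschitz function of independent variables bounded by $K\log n$. The convex concentration inequality [3, Theorem 6.10] gives
$$\mathbb P(Z>EZ+x)\le\exp\big(-x^2/(Kn^\alpha\log^2n)\big).$$
Summing over both halves and all levels, the expression (16) is w.h.p. bounded, uniformly in $f$, by
$$K\sum_{j<J}(n2^j)^{\alpha/2}+Kn^{\alpha/2}(\log n)^{5/2}\le Kn^\alpha.$$
Together with (15), this proves (i). □

### 5.5. Proof of Theorem 3.5

For $j\ge1$ put
$$N_j=2^{2^j},\qquad q_j=(2^a-1)2^{-aj},\qquad p_j=2^{-\beta j}/4.$$
Let $\mathcal X$ be the disjoint union of the cubes $A_j=\{0,1\}^{N_j}$, with $P(A_j)=q_j$. Given $A_j$, the coordinates are independent Bernoulli variables with parameter $p_j$. For $S\subset\{1,\dots,N_j\}$ let
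$$C_{j,S}=\{x\in A_j:x_i=1\text{ for all }i\in S\}.$$
Let $\mathcal C$ consist of these sets and $\emptyset$, and let $\mathcal C^*$ consist of those with $|S|=1$. The class $\mathcal C$ is closed under intersection.

For fixed $j$, at most $(N_j+1)^r\le4^{2^jr}$ sets have $|S|\le r$. A set with $|S|=r\ge1$ has probability
$$q_jp_j^r\le K(2^jr)^{-a-\beta\min(r,2)},\tag{17}$$
because $4^{-r}$ decays faster than any power of $r$. Note that $\gamma=(a-1)/2$. Let $J$ be the largest $j$ with $q_j>n^{\alpha-1}$, so that $2^J\le Kn^\alpha$.

**Verification of (F.3).** For $j\le J$, let $r_j$ be the least $r$ with $q_jp_j^r\le n^{\alpha-1}$. Then $2^jr_j\le Kn^\alpha$: this is clear if $r_j=1$, and otherwise follows from (17) with $r=r_j-1$. So at most $\exp(Kn^\alpha)$ sets have $j\le J$ and $|S|\le r_j$.

Every other member of $\mathcal C$ lies in a set with $|S|=r_j$ or in $\bigcup_{j>J}A_j$. These have probability at most $Kn^{\alpha-1}$. By Bernstein's inequality and a union bound, w.h.p. each contains at most $Kn^\alpha$ sample points. The remaining members are thus within $Kn^{\alpha-1}$ of $\emptyset$ in $L_1(P_n)$, and (F.3) follows.

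**Proof of the first assertion.** The sets with $j\le t$ and $2^j|S|\le t$ span a space of dimension at most $t4^t$. By (17) and the definition of $q_j$, all others have probability at most $Kt^{-a-\beta}$. This gives the upper bound.

For the lower bound, take the least $j$ with $N_j\ge2k$. All eigenvalues of the Gram matrix of the sets $C_{j,\{i\}}$ are at least $q_jp_j(1-p_j)$. Their mean squared distance to any $k$-dimensional space is therefore at least $q_jp_j(1-p_j)/2\asymp(\log k)^{-a-\beta}$.

**Proof of the second assertion.** We use a standard counting argument. Take the least $j$ with $N=N_j\ge n^4$, so that $2^j\asymp\log n$. The vector $(\alpha_n(C_{j,S}))_{|S|=2}$ takes at most $(2^N+1)^n\le\exp(N^{5/4})$ values.

The functions $1_{A_j}(x_i-p_j)(x_l-p_j)$, $i<l$, are centered and orthogonal, with norm $\sigma_0=\sqrt{q_j}\,p_j(1-p_j)$. They are orthogonal to $1_{A_j}$ and to every $1_{A_j}x_i$. So $(B(C_{j,S}))_{|S|=2}$ is $\sigma_0$ times a standard Gaussian vector, plus an independent vector.

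For large $N$, a standard normal variable exceeds $\sqrt{\log N}$ in absolute value with probability at least $N^{-3/5}$. The Gaussian vector thus lies within supremum distance $\sigma_0\sqrt{\log N}$ of a given point with probability at most
$$(1-N^{-3/5})^{N(N-1)/2}\le\exp(-N^{7/5}/3).$$
A union bound proves (ii), since $\sigma_0\sqrt{\log N}\asymp(\log n)^{-\gamma-\beta}$.

**Proof of the third assertion.** Let $t=\lfloor(\log_2n)/20\rfloor$. For $j\le J$, let $\mathcal L_j$ consist of the sets with $1\le|S|\le t2^{-j}$ if $2^j\le t$, and of those with $|S|=1$ otherwise. For $C=C_{j,S}$ put $\bar C=1_C-p_j^{|S|}1_{A_j}$.

Given the counts $\nu_j=nP_n(A_j)$, the vectors $Y_j=(\sqrt n\,\alpha_n(\bar C))_{C\in\mathcal L_j}$ are independent sums of $\nu_j$ i.i.d. centered vectors, of covariance $\Sigma_j$ say. On the Gaussian side, $(B(\bar C))_{C\in\mathcal L_j}=\sqrt{q_j}\,G_j$. Here the $G_j$ have covariance $\Sigma_j$, and are independent of each other and of $(B(A_j))_j$.

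First couple $(\alpha_n(A_j))_{j\le J}$ by (5), with error at most $Kn^{-1/2}\log^3n$ w.h.p. Then, conditionally on this step, couple each $Y_j$ with $\sqrt{\nu_j}\,G_j$ as follows.

- If $2^j\le t$, use (5) in dimension at most $4^t$. The error is at most $Kn^{1/4}\log n$ w.h.p.
- If $2^j>t$, the coordinates are independent, and we use (5) on each separately. The largest error is at most $K(2^j+\log n)$ w.h.p.

Also, w.h.p., $|\sqrt{\nu_j}-\sqrt{nq_j}|\le K\sqrt{\log n}$, and all coordinates of $G_j$ are at most $K\sqrt{2^j+\log n}$ in absolute value. On the sets $A_j$ and the families $\mathcal L_j$, $j\le J$, we obtain
$$|\alpha_n(C)-B_n(C)|\le K\big(n^{-1/4}\log n+n^{\alpha-1/2}\big)\quad\text{w.h.p.}$$
By Lemma 2.1(c), the same bound holds uniformly over the members of $\mathcal C$ with $P(C)\le n^{\alpha-1}$. This covers all of $\mathcal C^*$.

The remaining sets have $r=|S|\ge2$ and $t<2^jr\le Kn^\alpha$. Apply Bernstein's inequality and the Gaussian tail bound to each, with failure probability $\exp(-K2^jr)$. For large $K$ these probabilities sum to at most $n^{-\lambda}$. By (17), w.h.p. all these sets satisfy
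$$|\alpha_n(C)|+|B_n(C)|\le K\Big(\sqrt{P(C)\,2^jr}+\frac{2^jr}{\sqrt n}\Big)\le K(\log n)^{-\gamma-\beta}.\qquad\square$$
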